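# The Cost of Stabilizing HITS under Random Page Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

The authority weights computed by HITS can change completely when some pages are lost at random. We determine how much accuracy must be given up to prevent this. Call an algorithm an $L$-approximation to HITS if it derives its authority weights, by the HITS rule, from hub weights that attain a $1/L$ fraction of the largest singular value of the link matrix. Let each of $n$ pages be deleted independently with probability $q$, and fix a tolerance below $\sqrt2$ for the expected Euclidean change in the unit authority vector on a worst-case graph. For large $n$, and $q$ between $n^{-1/3}$ and a constant depending on the tolerance, the best factor achievable by a possibly randomized algorithm is $(1+\Theta(q\log n))^2$. The lower bound holds up to $q=1/2$, and it extends to methods that return a subspace of the span of the leading eigenvectors.

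## 1 Introduction

Eigenvector methods such as HITS [Kleinberg, 1999] are a standard way of finding authoritative pages in a hyperlinked collection. The collection usually comes from a crawl, and a crawl misses pages. Ng, Zheng and Jordan [2001a] tested the effect by deleting 30% of a citation database at random. They found that the output of HITS varied widely while that of PageRank did not. They proved that a large eigengap protects HITS, and that a small one allows a small change of the co-citation matrix to move its principal eigenvector. They also proposed modifying HITS, for instance by combining several eigenvectors, and developed this in [Ng et al., 2001b].

How far can such modifications go? Stability alone is easy to obtain, since an algorithm may ignore the links. The question is whether an algorithm can be stable while still nearly maximizing the mutual reinforcement between hubs and authorities that defines HITS.

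In this paper we answer the question for worst-case graphs and Euclidean distance. For a fixed tolerance, large $n$, and deletion rates $q$ from $n^{-1/3}$ up to a small constant, stability costs a factor
$$(1+\Theta(q\log n))^2$$
in the HITS objective. Thus an algorithm that stays within a constant factor of the optimum can withstand only a rate of order $1/\log n$. At a small constant rate, a loss of order $\log^2 n$ is necessary and sufficient.

Earlier negative results concern particular algorithms under chosen link changes [Borodin et al., 2005; Lempel and Moran, 2005], or exact eigenvectors of random matrices [Bordenave and Lee, 2022]. There are positive results for HITS on a class of random graphs [Donato et al., 2006] and for spectral clustering under an eigengap assumption [Peng and Yoshida, 2020]. Our bounds need no such assumption, and the lower bound covers every approximation algorithm. Trading approximation against random deletions is the viewpoint of Varma and Yoshida [2021].

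The closest lower bounds come from replicable learning. Replicably selecting a nearly largest one of $m$ means takes on the order of $\log^2m$ samples [Hopkins et al., 2025; Feldman et al., 2026]. Our $\log^2n$ at constant $q$ reflects the same selection bias, which also underlies the privacy lower bound of Steinke and Ullman [2017]. Those results concern sample size at a given additive error. Here the error is a multiplicative factor that may grow with $n$, we find its dependence on the deletion rate, and the upper bound must handle the singular vectors of an arbitrary graph.

## 2 An Example

The following informal example shows the obstruction. Take many sites, each with $d$ potential citing pages of its own, and let each citation be present with probability $1/2$. Now delete each page with probability $q\le1/2$. If $d$ is a small multiple of $\log n$, then with high probability some site has all $d$ citations even after the deletion. Consider any method that reports a site with at least 90% of the maximum number of citations.

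The site reported *before* the deletion has at least $0.9d$ citations, so it expects to lose at least $0.9qd$ of them. The site reported *after* the deletion is missing at most $0.1d$ citations. Each missing citation was deleted, rather than absent from the start, with conditional probability at most $q$. So this site expects to have lost at most $0.1qd$.

When $qd$ is large these counts concentrate, and the two reported sites are almost always different. No rule for breaking ties can help. To defeat methods that accept far less than 90% of the maximum, we will replace the sites by dense communities and choose the distribution of their sizes more carefully.

## 3 Overview of HITS and Its Approximations

### 3.1 Approximations to HITS

Let $G$ be a directed graph on $n$ pages with adjacency matrix $A$. Put $S=A^TA$ and $\sigma=\|A\|$. Unmarked norms are Euclidean or spectral. HITS finds hub weights $h$ that maximize $\|A^Th\|/\|h\|$ and returns the authority weights
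$$a=A^Th/\|A^Th\|. \tag{1}$$

An algorithm is an **$L$-approximation** if, on every graph with a link, it returns (1) for some $h\neq0$ with
$$\|A^Th\|\ge(\sigma/L)\|h\|.$$
On a graph without links it returns any unit vector.

HITS is a 1-approximation. Every unit vector in the span of the eigenvectors of $S$ with eigenvalue at least $\sigma^2/L^2$ is a valid output of an $L$-approximation.

### 3.2 Random deletion

Each page survives independently with probability $p=1-q$, and $\xi_i$ indicates that page $i$ survives. A deleted page loses all its links and remains as an isolated vertex. A tilde marks a quantity computed after the deletion, so $\tilde A_{ij}=\xi_i\xi_jA_{ij}$.

Algorithms may use $n$, $q$, the names of the pages and unlimited computation. They may also be randomized, in which case the runs on $G$ and $\tilde G$ share a seed. Expectations are over both the seed and the deletion.

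## 4 Analysis of Approximation Algorithms

### 4.1 A lower bound

**Theorem 1.** *For every $\eta>0$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $n^{-1/3}\le q\le1/2$ and $1\le L\le(1+cq\ln n)^2$. Then for every $L$-approximation there is a graph on $n$ pages on which*
$$\mathbb E\,|\langle a,\tilde a\rangle|\le\eta.$$

So an algorithm that is too accurate returns nearly orthogonal vectors before and after the deletion. We first prove a statement about matrix-valued outputs, which Section 5 will also use. For a block $B$ of pages, $\sigma_B$ denotes the largest singular value of the subgraph on $B$.

**Lemma 1.** *Fix $b\ge1$. Let $n^{-1/3}\le q\le1/2$ and $K=(1+q\ln n/(200b))^2$. There are a partition of the pages into blocks and a random graph $G$, with no links between blocks, for which the following holds.*

*Suppose a possibly randomized rule assigns to each graph a matrix $X$ of a fixed shape, with one row per page and unit Frobenius norm. Suppose that, whenever $\tilde G$ has a link, the rows of $\tilde X$ in blocks with $\tilde\sigma_B<\tilde\sigma/K$ have total squared norm at most $\nu$. Then*
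$$\mathbb E\,|\langle X,\tilde X\rangle|\le 7/\sqrt b+\sqrt\nu+o(1),$$
*where the last term depends only on $b$ and $n$ and vanishes as $n\to\infty$.*

**Proof.** Set
$$d=\lceil4b/q\rceil,\qquad\beta=\sqrt d/2,\qquad r=\lceil(Kd/2+1)/p\rceil.$$
Then $8\le d\le5b/q$ and $q\beta^2\ge b$. Define a probability distribution $w$ on $\{d,\dots,2r\}$ by
$$w(j)/w(j-1)=1-\beta/\sqrt j\qquad(d<j\le2r).$$

Form $\lfloor n/2r\rfloor$ blocks, each with $r$ potential hubs and $r$ potential authorities. Independently in each block, draw $D$ from $w$ and make a uniformly random set of $D$ pages *active*. Every active hub links to every active authority of its block. Leftover pages form one more block, with no active pages.

*Some block remains large.* Since $1/p\le1+2q$ and $qd\ge4$,
$$2r\le Kd(1+2q)+6\le Kd(1+4q).$$
Hence $\sqrt{2r/d}-1\le2q+q\ln n/(100b)$. The distribution $w$ is decreasing, so $w(d)\ge1/(2r)$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$, we get
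$$w(2r)\ge\frac{\exp(-4\beta(\sqrt{2r}-\sqrt d))}{2r}\ge\frac{e^{-20b}\,n^{-1/10}}{2r}.$$

A binomial variable is at least the floor of its mean with probability at least $1/2$. So a fully active block retains at least $pr-1\ge Kd/2$ pages on each side with probability at least $1/4$. As $r=O_b(n^{1/3})$, we have $\lfloor n/2r\rfloor w(2r)\to\infty$. Therefore, with probability $1-o(1)$,
$$\tilde\sigma\ge Kd/2. \tag{2}$$

*Lucky blocks.* Suppose a block loses $\ell$ active pages and retains $t=D-\ell$. Call it *small* if $t<d$. A small block has $\tilde\sigma_B<d/2$, which under (2) is less than $\tilde\sigma/K$. Put
$$Y=\ell-qD=p\ell-qt.$$
A block that is not small is *lucky* if $Y\le-q\beta\sqrt t/2$, and *ordinary* otherwise. We show that luck is unlikely as seen from $G$, but likely as seen from $\tilde G$.

First condition on all the active sets. Then $Y$ has mean zero and variance at most $qD$. A lucky block has $t>pD\ge D/2$, and so $Y\le-q\beta\sqrt{D/8}$. By Chebyshev's inequality,
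$$\Pr(\text{lucky}\mid\text{active sets})\le8/b. \tag{3}$$

Next condition only on the sets of surviving active pages, and consider a block with $t\ge d$. The conditional law of $\ell$ is proportional to $w(t+\ell)\binom{t+\ell}{\ell}q^\ell$. The ratio of its masses at $\ell+1$ and $\ell$ is either zero or
$$q\,\frac{t+\ell+1-\beta\sqrt{t+\ell+1}}{\ell+1}\le q\,\frac{\ell+u}{\ell+1},\qquad u=t+1-\beta\sqrt t\in(0,t].$$
The right side is the corresponding ratio for a negative binomial variable with mean $uq/p$ and variance $uq/p^2$. That variable therefore stochastically dominates $\ell$. Since $\beta\sqrt t\ge4$, an ordinary block satisfies
$$p\ell-qu>q(\beta\sqrt t/2-1)\ge q\beta\sqrt t/4.$$
Chebyshev's inequality for the dominating variable gives
$$\Pr(\text{ordinary}\mid\text{surviving active sets})\le16/b. \tag{4}$$

*The overlap.* Let $\alpha_B$ and $\tilde\alpha_B$ be the Frobenius norms of the rows of $X$ and $\tilde X$ in block $B$. By Cauchy–Schwarz,
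$$|\langle X,\tilde X\rangle|\le\sum_B\alpha_B\tilde\alpha_B\le\Big(\sum_{\text{lucky}}\alpha_B^2\Big)^{1/2}+\Big(\sum_{\text{ordinary}}\tilde\alpha_B^2\Big)^{1/2}+\Big(\sum_{\text{small}}\tilde\alpha_B^2\Big)^{1/2}.$$
For a fixed seed, the active sets determine $X$ and the surviving active sets determine $\tilde X$. By (3) and (4), the first two terms have total expectation at most $(\sqrt8+4)/\sqrt b$. Under (2), the third is at most $\sqrt\nu$. ∎

**Proof of Theorem 1.** Assume $\eta\le1$, and take $b=(9/\eta)^2$ and $c=1/(200b^2)$. Apply Lemma 1 with $X=a$.

Suppose $\tilde G$ has a link. In each block, (1) gives $\tilde\alpha_B\|\tilde A^T\tilde h\|\le\tilde\sigma_B\|\tilde h_B\|$. So blocks without links get no weight, and over the other blocks
$$\sum_B\tilde\alpha_B^2\,(\tilde\sigma/\tilde\sigma_B)^2\le L^2.$$
The blocks with $\tilde\sigma_B<\tilde\sigma/K$ thus carry squared norm at most $(L^2-1)/(K^2-1)$. This is at most $1/b$, by convexity of $x\mapsto(1+x)^4-1$.

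Lemma 1 now bounds the expected overlap by $8/\sqrt b+o(1)$, which is at most $\eta$ for large $n$. Some fixed value of $G$ does at least as well as this average. ∎

### 4.2 A matching algorithm

We now give the converse.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $n\ge2$ and $L>1$ there is a randomized $L$-approximation with nonnegative weights such that, on every graph with $n$ pages and for every $q\in[1/n,1/2]$,*
$$\mathbb E\|a-\tilde a\|\le C\sqrt{q\Big(1+\frac{\ln n}{\sqrt L-1}\Big)}.$$

Unit vectors satisfy $\|a-\tilde a\|\ge\sqrt2\,(1-|\langle a,\tilde a\rangle|)$, so the two theorems together determine the cost of stability.

**Corollary.** *Fix $0<\varepsilon<\sqrt2$. Let $L^*$ be the infimum of the $L$ for which some $L$-approximation has $\mathbb E\|a-\tilde a\|\le\varepsilon$ on all graphs with $n$ pages. There are positive $c_1,c_2,q_0,n_0$, depending only on $\varepsilon$, such that for $n\ge n_0$ and $n^{-1/3}\le q\le q_0$,*
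$$(1+c_1q\ln n)^2\le L^*\le(1+c_2q\ln n)^2.$$

Below, $\lesssim$ hides absolute constants. We use two elementary facts. First, for $y\ne0$,
$$\big\|\,y/\|y\|-z/\|z\|\,\big\|\le2\|y-z\|/\|y\|, \tag{5}$$
where $z/\|z\|$ may be any unit vector if $z=0$. Second, if $0\le\tilde y\le y$ and $\mathbb E\tilde y\ge p^Dy$ entrywise, then
$$\mathbb E\|y-\tilde y\|^2\le\mathbb E\langle y,y-\tilde y\rangle\le Dq\|y\|^2. \tag{6}$$
Say that $\tilde y$ has *degree $D$* if its entries are polynomials in $\xi$ with nonnegative coefficients, each monomial involving at most $D$ pages. Such a vector meets the hypotheses of (6), with $y$ its value at $\xi=\mathbf 1$.

**Small $L$.** For $L\le128\cdot54^2$ it is enough to stop HITS early. Take $h=(AA^T)^j\mathbf 1$ with $j=\lceil\ln n/(4\ln L)\rceil$.

The moments $m_i=\mathbf 1^T(AA^T)^i\mathbf 1$ are log-convex. Also $m_0=n$, and $m_i\ge\sigma^{2i}$ because $AA^T$ has a nonnegative principal eigenvector. So
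$$\frac{\|A^Th\|^2}{\|h\|^2}=\frac{m_{2j+1}}{m_{2j}}\ge\sigma^2n^{-1/(2j+1)}\ge\frac{\sigma^2}{L^2}.$$
The vector $\tilde A^T\tilde h$ has degree $2j+2$. By (5) and (6), $\mathbb E\|a-\tilde a\|\le2\sqrt{(2j+2)q}$. Since $\sqrt L-1\lesssim\ln L$ for bounded $L$, this proves Theorem 2 in this range.

**Large $L$.** At a fixed tolerance, the bound for early stopping gives only $L=n^{O(q)}$, so a different algorithm is needed. Let $L>128\cdot54^2$. Among numbers of the form $2\cdot3^i$, choose

- $k$, the least that is at least $\max(54,4\log_2n)$;
- $s$, the greatest that is at most $\min(k,\sqrt{L/128})$.

Then $s\ge54$, and $\kappa=k/s$ is an integer with $\kappa\lesssim1+\ln n/\sqrt L$. It suffices to build a $128s^2$-approximation with $\mathbb E\|a-\tilde a\|\lesssim\sqrt{q\kappa}$. We may assume that $q\kappa\le1$ and that $G$ has a link.

Let $M=A+A^T$, and let $P_T$ be the coordinate projection onto a set $T$ of pages. Define
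$$\tau_0=\max_{|T|,|U|\le\kappa}\|P_UMP_T\|,\qquad\tau_1=\max_{|T|\le\kappa}\|MP_T\|,\qquad\tau_2=\|M\|\ge\sigma.$$
The idea is that a structure resting on $O(\kappa)$ pages usually survives intact. If no such structure is good enough, then the dominant communities are spread over many pages, and deletion shrinks them all at nearly the same rate.

The algorithm has three rules, numbered $t=0,1,2$. Rule $t$ has *score* $s^{2-t}\tau_t$, and is *eligible* if its score is at least half the largest. The algorithm draws $\zeta$ uniformly from $[1/2,1]$ and uses the first rule whose score is at least $\zeta$ times the largest. That rule returns a nonnegative unit vector $x$ with $\|Mx\|\ge\tau_t/8$, and the hub weights are
$$h=\|Mx\|\,x+Ax.$$
We have $\|h\|\le2\|Mx\|$. One of $\|Ax\|$ and $\|A^Tx\|$ is at least $\|Mx\|/2$, so
$$\|A^Th\|\ge\max\big(\|Mx\|\,\|A^Tx\|,\ \|Ax\|^2\big)\ge\|Mx\|^2/4. \tag{7}$$
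Eligibility gives $\tau_t\ge\sigma/(2s^2)$. Hence the algorithm is a $128s^2$-approximation.

Each rule samples a *cell* from a finite list that does not depend on the links. It uses correlated sampling [Kleinberg and Tardos, 2002; Holenstein, 2009]: one seed can generate a sample from every distribution on a finite set, so that the samples from any two distributions differ with probability at most twice their total variation distance. This seed is independent of $\zeta$. Combining steep weights with correlated sampling is familiar from replicable selection [Hopkins et al., 2025].

**Rule 0.** Sample uniformly a pair $(T,U)$ that attains $\tau_0$. Return a nonnegative top right singular vector of $P_UMP_T$, chosen as a fixed function of that matrix.

**Rule 1.** A cell is a pair $c=(\gamma,z)$. Here $\gamma$ is a sequence of $2\kappa$ pages, read as a closed walk. Its weight $\operatorname{wt}(\gamma)$ is the product of the entries of $M$ along it, and $T(\gamma)$ is the set of pages in even positions. The vector $z$ is nonzero, nonnegative and integral, is supported on $T(\gamma)$, and has $\|z\|^2\le4\kappa$. Put
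$$x_c=z/\|z\|,\qquad V_c=\sqrt{\operatorname{wt}(\gamma)}\,\|Mx_c\|^k.$$

**Rule 2.** A cell is a pair $c=(m,i)$, where $m\in\{s,3s,9s,\dots,k\}$ and $i$ is a page. With $\rho(m)=s^{-1/2}m^{-3/2}$, put
$$V_c=\rho(m)^{-k/(2m)}\,\big((M^m)_{ii}\big)^{(k/m-1)/2}\,M^{m/2}e_i,\qquad x_c=V_c/\|V_c\|.$$

In Rules 1 and 2, let $V$ be the concatenation of all the $V_c$. Set $Z=\|V\|^2$ and $\pi(c)=\|V_c\|^2/Z$. The rule samples $c$ from $\pi$ conditioned on $\|Mx_c\|\ge\tau_t/8$, and returns $x_c$.

The next lemma is proved in Section 4.3. In it, $\tilde V$ is computed on $\tilde G$ by the same formula, whether or not the rule is eligible there.

**Lemma 2.** *Suppose Rule $t\in\{1,2\}$ is eligible on $G$. Then $Z>0$, and:*

*(a) the cells with $\|Mx_c\|<\tau_t/8$ have $\pi$-probability at most $2^{-k}$;*

*(b) $\tilde V$ has degree $k/2+2\kappa$;*

*(c) $\mathbb E\tilde Z\le p^ke^{O(q\kappa)}Z$.*

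**Proof of Theorem 2 for large $L$.** We show that the two runs usually agree on the rule and the cell, and then compare their outputs.

*The rule.* We have $\tilde\tau_t\le\tau_t$. Testing against nonnegative singular vectors that attain $\tau_t$ gives $\mathbb E\tilde\tau_t\ge p^2\tau_t$. So $\delta=\max_t(1-\tilde\tau_t/\tau_t)$ has mean at most $6q$. The ratio of each score to the largest changes by at most $\delta$. The rule can change only if $\zeta$ falls between an old ratio and its new value, and this has probability at most $6\,\mathbb E\delta\le36q$. We count a linkless $\tilde G$, for which $\delta=1$, as a change.

*The cell in Rule 0.* Let $\phi$ be the fraction of maximizing pairs that lose a page, so $\mathbb E\phi\le2q\kappa$. If $\phi<1$, the maximizing pairs of $\tilde G$ form a subset of those of $G$ that includes all the intact ones. The two distributions are therefore within total variation distance $\phi$. Except with probability $3\,\mathbb E\phi$, both runs choose the same intact pair, and then $\tilde x=x$.

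*The cell in Rules 1 and 2.* By parts (b) and (c) of Lemma 2,
$$\mathbb E\|p^{-k/2}\tilde V-V\|^2\le\big(e^{O(q\kappa)}-2p^{2\kappa}+1\big)Z\lesssim q\kappa Z.$$
By (5), the distance $\Delta=\|V/\|V\|-\tilde V/\|\tilde V\|\|$ satisfies $\mathbb E\Delta^2\lesssim q\kappa$. By Cauchy–Schwarz, $\pi$ and $\tilde\pi$ are within total variation distance $\Delta$.

When both runs use this rule, part (a) applies to both graphs. The probability that both use it but choose different cells is thus at most $2\,\mathbb E\Delta+4\cdot2^{-k}\lesssim\sqrt{q\kappa}$, since $2^{-k}\le1/n\le q$.

In Rule 1, equal cells give $\tilde x=x$. In Rule 2, applying (5) cell by cell gives $\sum_c\pi(c)\|x_c-\tilde x_c\|^2\le4\Delta^2$, and the conditioning at most doubles $\pi(c)$. So equal cells contribute $O(\sqrt{q\kappa})$ to $\mathbb E\|x-\tilde x\|$.

*The output.* Write $y(x)=\|Mx\|A^Tx+A^TAx$, so that $a=y(x)/\|y(x)\|$. The vector $x$ chosen on $G$ is independent of $\xi$. We have $0\le\tilde y(x)\le y(x)$. The inequality $\|\tilde Mx\|\ge\langle\tilde Mx,Mx\rangle/\|Mx\|$ shows that $\mathbb E_\xi\,\tilde y(x)\ge p^4y(x)$. By (6),
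$$\mathbb E_\xi\|y(x)-\tilde y(x)\|\le2\sqrt q\,\|y(x)\|.$$
Moreover $\|\tilde y(x)-\tilde y(\tilde x)\|\le3\tau_2^2\|x-\tilde x\|$. Outside the exceptional events above, this term arises only in Rule 2, where (7) gives $\|y(x)\|\ge\tau_2^2/256$. Applying (5) and adding the exceptional probabilities yields $\mathbb E\|a-\tilde a\|\lesssim\sqrt{q\kappa}$. ∎

### 4.3 Analysis of the sampling rules

**Proof of Lemma 2 for Rule 1.** Eligibility gives $\tau_2\le2s\tau_1$ and $\tau_0\le2\tau_1/s$.

Let $W=\sum_c\operatorname{wt}(\gamma)$. The entries of $z$ sum to at most $4\kappa$, so each $\gamma$ admits at most $\binom{5\kappa}{\kappa}\le32^\kappa$ vectors $z$. Since $128s^2\le2^{s/2}$ and $2n\le2^{k/2}$,
$$W\le32^\kappa\operatorname{tr}M^{2\kappa}\le n(128s^2)^\kappa\tau_1^{2\kappa}\le2^k\tau_1^{2\kappa}/2.$$

For $|T|\le\kappa$, the walks with $T(\gamma)\subseteq T$ have total weight $\operatorname{tr}\big((P_TM^2P_T)^\kappa\big)$. This lies between $\|MP_T\|^{2\kappa}$ and $\kappa\|MP_T\|^{2\kappa}$. Let $T^*$ attain $\tau_1$. Summing over subsets of $T^*$, the walks with $T(\gamma)\subseteq T^*$ and $\|MP_{T(\gamma)}\|<\tau_1/2$ weigh at most
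$$2^\kappa\kappa(\tau_1/2)^{2\kappa}\le\tau_1^{2\kappa}/2.$$
Hence walks of total weight at least $\tau_1^{2\kappa}/2$ have $\|MP_{T(\gamma)}\|\ge\tau_1/2$.

For such a walk, take a nonnegative unit vector $v$ on $T(\gamma)$ attaining this norm, and round up entrywise to $z=\lceil\sqrt\kappa\,v\rceil$. Then $\|z\|\le2\sqrt\kappa$ and $\|Mx_c\|\ge\tau_1/4$. Consequently
$$Z\ge\tfrac12\tau_1^{2\kappa}(\tau_1^2/16)^k\ge W(\tau_1^2/32)^k. \tag{8}$$
The cells in (a) contribute at most $W(\tau_1^2/64)^k$ to $Z$, which proves (a).

For a cell $c$, let $f_j=(Mx_c)_j^2$. Then
$$\tilde V_c=\sqrt{\operatorname{wt}(\gamma)}\ \prod_{i\in\gamma}\xi_i\ \Big(\sum_j\xi_jf_j\Big)^{k/2},$$
which proves (b).

Any set $U$ of at most $k$ pages splits into $s$ sets of size at most $\kappa$. So $\sum_{j\in U}f_j\le s\tau_0^2\le4\tau_1^2/s$. Now expand $(\sum_j\xi_jf_j)^k$ and sum over one index at a time. In expectation a new index contributes a factor $p$, and a repeated index a factor $1$. Thus
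$$\mathbb E\Big(\sum_j\xi_jf_j\Big)^k\le\big(p\|Mx_c\|^2+4q\tau_1^2/s\big)^k.$$
Minkowski's inequality over the cells, followed by (8), gives
$$(\mathbb E\tilde Z)^{1/k}\le pZ^{1/k}+(4q\tau_1^2/s)W^{1/k}\le(p+128q/s)Z^{1/k}.$$
Since $p\ge1/2$ and $k/s=\kappa$, this proves (c). ∎

For Rule 2 we read $Z$ as a count. A *bouquet* $\omega$ of scale $m$ consists of a root $i$ and an ordered list of $k/m$ *loops*, which are closed walks of length $m$ from $i$. Its weight is $\rho(m)^{-k/m}$ times the product of the weights of its loops. Then $Z$ is the total weight of the bouquets of all scales $m\in\{s,3s,\dots,k\}$.

Each loop has positions $0,\dots,m-1$, with the root at position $0$, so a bouquet has $k$ positions. Let $|\omega|$ be its number of distinct pages, and put
$$R=\sum_\omega\operatorname{wt}(\omega)\,(k-|\omega|).$$
A bouquet survives with probability $p^{|\omega|}$, so we want $|\omega|$ to be close to $k$ on average. The factors $\rho(m)$ are chosen to ensure this: if short returns were common, a shorter scale would dominate $Z$.

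**Lemma 3.** *Let $\mu=Z^{1/k}$ be computed by Rule 2 on any graph with $n$ pages. If $\mu>0$ and $\tau_1\le8\mu/s$, then $R\lesssim\kappa Z$.*

**Proof.** Extend $\rho$ by $\rho(0)=1$, $\rho(1)=1/s$, and $\rho(j)=s^{-1/2}\max(j,s)^{-3/2}$ for $j\ge2$. For every $m\ge s$,
$$\sum_{j\ge1}\rho(j)\lesssim\frac1s,\qquad\rho(j)\lesssim\rho(m)\ \text{ if } j\ge m/3,\qquad\sum_{j=0}^m\sqrt{\rho(j)}\lesssim m\sqrt{\rho(m)}. \tag{9}$$

Let $g_j(i)=(|M|^j)_{ii}$, where $|M|=(M^2)^{1/2}$. Then $(M^j)_{ii}\le g_j(i)$, with equality for even $j$. For $0\le j\le k$, let $N_j=\|g_j\|_{k/j}$, with $N_0=1$. Each $g_j(i)$ is log-convex in $j$, so by Hölder's inequality $N_j$ is log-convex too.

Let $\theta_m$ be the share of $Z$ that comes from scale $m$. Then $\theta_mZ=(N_m/\rho(m))^{k/m}$, so $N_m\le\rho(m)\mu^m$ at every scale. Also $N_2\le n^{2/k}\tau_1^2\lesssim\rho(2)\mu^2$. Interpolating between consecutive indices in $0,2,s,3s,\dots,k$ gives
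$$N_j\lesssim\rho(j)\mu^j\qquad(0\le j\le k). \tag{10}$$

Fix a scale $m$. Summing over all loops but one leaves the factor $F(i)=\rho(m)^{-k/m}g_m(i)^{k/m-1}$. It satisfies
$$\|F\|_{k/(k-m)}=\theta_m^{1-m/k}\,\mu^{k-m}/\rho(m), \tag{11}$$
where for $m=k$ we use the supremum norm and $0^0=1$.

A position that repeats an earlier page is a root position, or matches a position in its own loop, or matches a position in another loop. Each bouquet has $k/m\le\kappa$ root positions. We bound the other two kinds.

*Matches within a loop.* The bouquets in which positions $\ell$ and $\ell+j$ of a given loop hold the same page have total weight at most
$$\sum_{i,i'}F(i)\,Q_{ii'}\,g_j(i'),\qquad Q_{ii'}=(M^\ell)_{ii'}(M^{m-\ell-j})_{ii'}.$$
The matrix $Q$ is symmetric and nonnegative, with row sums $r_i\le g_{m-j}(i)$. Put $u=1-m/k$ and $v=j/k$. Apply Hölder's inequality first with respect to $Q$, and then inside each factor:
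$$\sum_{i,i'}F(i)Q_{ii'}g_j(i')\le\Big(\sum_ir_iF(i)^{\frac{u+v}{u}}\Big)^{\frac{u}{u+v}}\Big(\sum_ir_i\,g_j(i)^{\frac{u+v}{v}}\Big)^{\frac{v}{u+v}}\le\|F\|_{1/u}\,N_j\,N_{m-j}.$$
If $u=0$, then $F$ is constant and one application gives the same bound.

By (10) and (11), this bound is $\lesssim\theta_m^{1-m/k}Z\,\rho(j)\rho(m-j)/\rho(m)$. One of $j$ and $m-j$ is at least $m/2$. So by (9) the sum over $1\le j<m$ is $\lesssim\theta_m^{1-m/k}Z/s$. There are $k$ choices of the loop and of $\ell$, for a total $\lesssim\kappa\,\theta_m^{1-m/k}Z$.

*Matches between loops.* Here $m\le k/3$. Fix all loops but one, and let $T$ be their set of pages. Since $|T|\le s\kappa$, we have $\|P_TM\|^2\le s\tau_1^2\lesssim\mu^2/s$. For $1\le\ell<m$, the choices of the remaining loop whose position $\ell$ lies in $T$ have weight
$$(M^\ell P_TM^{m-\ell})_{ii}\le\|P_TM\|^2\sqrt{g_{2\ell-2}(i)\,g_{2m-2\ell-2}(i)}.$$
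Both indices are at most $k$. Sum over the other loops and the root, and apply Hölder's inequality to $F$ and the two square roots. The reciprocal exponents add up to $1-2/k$, which costs a factor $n^{2/k}\le2$. By (10) and (11), the result is
$$\lesssim\frac{\theta_m^{1-m/k}Z}{s}\cdot\frac{\sqrt{\rho(2\ell-2)\,\rho(2m-2\ell-2)}}{\rho(m)}.$$
One index is at least $m-2$ and the other is at most $m$. So by (9) the last fraction sums over $\ell$ to $O(m)$. With $k/m$ choices of the loop, the total is again $\lesssim\kappa\,\theta_m^{1-m/k}Z$.

Finally, $\theta^{1-v}\le v^{-v}(\theta+v)\le2(\theta+v)$ for $\theta\ge0$ and $0<v\le1$. Hence $\sum_m\theta_m^{1-m/k}\le5$, and summing over the scales proves the lemma. ∎

**Proof of Lemma 2 for Rule 2.** The scale $m=k$ alone gives $Z\ge\operatorname{tr}M^k\ge\tau_2^k$.

For a cell $c=(m,i)$ with $V_c\ne0$, log-convexity gives
$$\|Mx_c\|^2=g_{m+2}(i)/g_m(i)\ge g_m(i)^{2/m}.$$
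Also $1/\rho(m)\le m^2\le2^m$. So a cell with $\|Mx_c\|<\tau_2/8$ has $\|V_c\|^2\le(\tau_2/4)^k$. There are at most $nk\le2^k$ cells, which proves (a).

Since $k/m$ is odd, each entry of $\tilde V_c$ counts $(k/m-1)/2$ loops and one walk of length $m/2$, all from the same root. These involve at most $k/2+1$ pages, which proves (b).

For (c), let $G_u$ keep each page with probability $u\in[1/2,1]$, and put
$$f(u)=\mathbb E\,Z(G_u)=\sum_\omega\operatorname{wt}(\omega)\,u^{|\omega|}.$$
Then $f(u)\ge(\tau_2/2)^k$ and
$$uf'(u)=kf(u)-\mathbb E\,R(G_u).$$
Here $\tau_1$ and $\tau_2$ refer to $G$. There are two cases for an outcome of $G_u$.

- If $\mu(G_u)\ge\tau_2/4$, eligibility gives $\tau_1(G_u)\le\tau_1\le2\tau_2/s\le8\mu(G_u)/s$. Then Lemma 3 gives $R(G_u)\lesssim\kappa Z(G_u)$.
- Otherwise $R(G_u)\le k(\tau_2/4)^k\le f(u)$.

Therefore $uf'(u)/f(u)\ge k-O(\kappa)$. Integrating from $p$ to $1$ gives
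$$f(p)\le p^{k-O(\kappa)}Z\le p^ke^{O(q\kappa)}Z.\qquad∎$$

## 5 Subspaces and HITS

Ng et al. [2001a] point out that a span of several eigenvectors can be stable when the individual eigenvectors are not, and cite Latent Semantic Indexing as a method that needs only the span. On worst-case graphs, the lower bound persists for such outputs.

**Theorem 3.** *For every $\eta>0$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $n^{-1/3}\le q\le1/2$. Suppose a possibly randomized rule assigns to each graph a nonzero subspace of the span of the eigenvectors of $S$ with eigenvalue at least $\sigma^2/(1+cq\ln n)^4$. Let $\Pi$ be the orthogonal projection onto that subspace. Then on some graph with $n$ pages,*
$$\mathbb E\,\frac{\operatorname{tr}(\Pi\tilde\Pi)}{\sqrt{\operatorname{rank}\Pi\cdot\operatorname{rank}\tilde\Pi}}\le\eta.$$

The rule is free to choose both the dimension and the subspace after seeing the graph.

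**Proof.** Assume $\eta\le1$. Apply Lemma 1 with $b=(8/\eta)^2$, $c=1/(200b)$ and $X=\Pi/\sqrt{\operatorname{rank}\Pi}$. The matrix $\tilde S$ is block diagonal, so its eigenvectors with eigenvalue at least $\tilde\sigma^2/K^2$ vanish on every block with $\tilde\sigma_B<\tilde\sigma/K$. We may therefore take $\nu=0$, and then fix $G$ by averaging. ∎

The same proof covers Subspace HITS [Ng et al., 2001b], which scores a page by a nonnegative combination of its squared eigenvector entries, provided that it uses only eigenvalues in this range. Normalize the scores to sum to one and let $X$ be the vector of their square roots. On some graph, the expected $\ell_1$ change in the scores is then at least $2-2\eta$.

## 6 Discussion

The eigengap accounts for the sensitivity of the exact principal eigenvector. Our results identify a second obstruction, which remains when any nearly optimal answer is accepted. The communities that look best after a deletion tend to be those that lost unusually few pages, and they cannot be identified beforehand.

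PageRank behaves differently. By Theorem 3 of Ng et al. [2001a], altering the out-links of each page with probability $q$ changes PageRank, in expected $\ell_1$ norm, by at most $2q$ divided by the reset probability. That bound does not involve $n$. A reset can also be added to HITS, as they propose. Theorem 1 shows that any modification that is stable in our sense at a fixed rate $q\le1/2$, including the 30% of their experiments, must lose a factor $\Omega(\log^2n)$ in the HITS objective on some graph.

The results have limits. They concern weights rather than ranks, and worst-case graphs rather than typical crawls. The matching upper bound needs $q\le q_0(\varepsilon)$, and we have not optimized the constants. For large $L$, the algorithm uses a shared seed and enumerates $n^{O(\kappa)}$ cells. We do not know whether a deterministic or a polynomial-time algorithm can attain the whole trade-off.
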